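\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{myprop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ran}{\operatorname{Ran}}

\title{\bf Pure Nash Equilibria of Linear-Quadratic Games with Asymmetric Delayed State Observation and Nondegenerate Control-Independent Noise Are Affine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We study a finite-horizon linear-quadratic non-zero sum stochastic differential game in which each of $N$ players observes the state with a positive delay of its own, and does not observe the actions of the others. The noise is nondegenerate and may depend linearly on the state, but not on the controls. Strategies are measurable functionals of the observed path, with no Markov, growth or smoothness restriction. We prove that every pure Nash equilibrium with finite costs is affine. A backward recursion of linear equations gives a necessary and sufficient condition for existence and lists all the equilibria. The same holds for Gaussian games with a common noisy output if the filter gain has full row rank, and for almost every step perturbation of an arbitrary gain. With a scalar observed state there is always exactly one equilibrium. With state observation in any dimension, if the delay-free closed-loop Riccati equations are solvable, then for small delays there is exactly one equilibrium, and it converges to the feedback Nash equilibrium. The delays are essential: we give a game with one equilibrium for all positive delays and infinitely many non-affine equilibria without delay.

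\section{Introduction}

The theory of non-zero sum differential games goes back to Starr and Ho \cite{SH1969}. In the {\it linear-quadratic} (LQ) case, open-loop and linear closed-loop Nash equilibria are described by two different systems of Riccati equations; see Sun and Yong \cite{SY2019}. When the players observe the state, however, Riccati equations need not describe all equilibria. Ba\c{s}ar \cite{Basar1974} found nonlinear ones in a deterministic LQ game. In discrete time, nondegenerate noise removes this multiplicity by a backward induction from the last stage (Ba\c{s}ar and Olsder \cite{BO1999}). In continuous time there is no last stage, and linearity is usually imposed on the equilibrium strategies.

Measurements often reach the controllers late. LQ control of It\^o systems with input delay was solved by Zhang and Xu \cite{ZX2017}, the associated delayed forward-backward equations by Ma et al. \cite{Ma2024}, and a game with delayed controls was studied by Carmona et al. \cite{CFMS2018}. Our starting point is the paper of Ye and Shi \cite{YS2025}, in which two players have different information delays. Assuming that a system of Riccati equations is solvable, they represent an equilibrium as a state-estimate feedback. Their controls are adapted to the delayed {\it Brownian} filtration, so the equilibrium is an open-loop one: a deviation does not change what the opponent sees. They name the partially observed system with several delays as a problem for further study.

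If the players observe the state or an output, a deviation changes the information of the others, who then react. For Gaussian teams with partially nested information, Ho and Chu \cite{HC1972} proved that linear strategies are optimal. For games, the closest results we know are those of Ba\c{s}ar \cite{Basar1978a,Basar1978b}. He gave sufficient conditions for a unique, affine equilibrium in discrete-time {\it linear-quadratic-Gaussian} (LQG) games whose observations are shared with a one-step delay. Gupta et al. \cite{GNLB2014} obtained uniqueness among common information based Markov perfect equilibria. Hambly et al. \cite{HXY2023} and Li et al. \cite{LQD2026} work within linear strategies. In continuous time, Babichenko \cite{Bab2026} describes linear equilibria with private signals as fixed points for impulse response kernels, and shows that they withstand nonlinear deviations. These results do not say whether a continuous-time game with different delays has equilibria in which several players are nonlinear, or exactly when it has an equilibrium at all.

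In this paper we answer both questions for state observation with nondegenerate, control-independent noise, for any number of players and any positive delays. Equilibria are always understood to be in pure strategies and to have finite costs. A backward recursion of linear equations produces an $n\times n$ matrix $\Xi(s)$, where $n$ is the dimension of the state. If $\det\Xi$ vanishes somewhere, there is no equilibrium, linear or not. Otherwise all equilibria are affine, and they correspond one-to-one to the solutions of one linear equation in $\R^n$ (Theorem \ref{main}). The same alternative holds for LQG games with a common noisy output, when the filter gain has rank $n$ or is generic in the sense of Corollary \ref{cor}. We deduce existence and uniqueness for a scalar observed state (Theorem \ref{scalar}). We also show that vanishing delays in state observation select the feedback Nash equilibrium, when its Riccati equations are solvable, although no Markov property or subgame perfection is imposed (Theorem \ref{limit}). With zero delays the affine property fails (Proposition \ref{zero}).

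The proof is a backward induction on the time at which a shock occurs, rather than on the time at which an action is taken. Let $h$ be the smallest delay. The other players mistake a deviation for noise. So, once the responses to shocks after time $\tau$ are known to be linear, each player faces an exactly quadratic problem after $\tau$, however irregularly the strategies depend on the earlier path. Nobody can respond before $\tau$ to a shock in $[\tau-h,\tau]$. The martingale integrands on this interval therefore solve a deterministic linear equation, and the induction continues. Martingale representation is a standard tool for hidden actions (Sannikov \cite{San2007}). Adjoint terms that price the manipulation of beliefs appear in \cite{Bab2026} and in Cisternas \cite{Cis2018}, and $\Xi$ is an analogue of the matrix used by Engwerda \cite{Eng1998} for deterministic open-loop games.

Section 2 formulates the game. Section 3 contains the results and their proofs, and Section 4 lists what remains open.

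\textit{Notations}: A prime denotes transposition, $\Ran$ the range of a matrix, and $t^+=\max(t,0)$. The independent standard Brownian motions $w_0$, of dimension $m$, and $w_1,\dots,w_l$, of dimension one, generate the completed filtration $\{\mathcal F_t\}$. Filtrations are taken to be trivial at negative times, and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The constant $c$ may change from line to line.

\section{Problem formulation}

The state $x\in\R^n$ and the output $y\in\R^m$ satisfy, on $[0,T]$,
\begin{equation}\label{sys}
\begin{cases}
dx(t)=[Ax(t)+Bu(t)]dt+L(t)dM(t), & x(0)=x_0\in\R^n,\\
dy(t)=[Cx(t)+Du(t)]dt+dM(t), & y(0)=0,\\
dM(t)=\sigma\,dw_0(t)+\sum_{k=1}^l\bar A_kx(t)\,dw_k(t), & M(0)=0.
\end{cases}
\end{equation}
Here $u=(u_1,\dots,u_N)$, where $u_i\in\R^{d_i}$ is the control of player $i$, and $Bu=\sum_iB_iu_i$, $Du=\sum_iD_iu_i$. The function $L$ is deterministic, bounded and right-continuous. The other matrices are constant, and $\sigma$ is invertible. Throughout the paper we assume one of the following.
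\begin{itemize}
\item[{\bf (S)}] {\it State observation}: $m=n$, $L=I$, $C=A$ and $D=B$, so that $y=x-x_0$.
\item[{\bf (P)}] {\it Partial observation with additive noise}: $\bar A_k=0$ for all $k$.
\end{itemize}

Player $i$ sees $y$ with a delay $h_i>0$. Put $h=\min_ih_i$ and $\bar h=\max_ih_i$. Let $\mu$ be the law of $y$ on $C([0,T];\R^m)$ when $u=0$. A {\it strategy} of player $i$ is a Borel map $\gamma_i:[0,T]\times C([0,T];\R^m)\to\R^{d_i}$ such that $\gamma_i(t,y)$ depends on $y$ only through its restriction to $[0,(t-h_i)^+]$, and $\int_0^T|\gamma_i(t,y)|^2dt<\infty$ for $\mu$-almost all $y$. Strategies that agree $dt\otimes\mu$-almost everywhere are identified. By Lemma \ref{basic} below, each profile $\gamma=(\gamma_1,\dots,\gamma_N)$ determines a unique solution of \eqref{sys} with $u_i(t)=\gamma_i(t,y)$. The costs are
\begin{equation}\label{cost}
J_i(\gamma)=\frac12\E\left\{\int_0^T[x'Q_ix+u_i'R_iu_i]dt+x(T)'H_ix(T)\right\}\in[0,\infty],
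\end{equation}
with symmetric matrices $Q_i,H_i\geq0$ and $R_i>0$. The game with asymmetric delayed observation is the following.

\vspace{2mm}
\noindent\textbf{Problem SDG-ADO:} Find all {\it Nash equilibria}, that is, all profiles $\gamma$ such that, for every $i$,
\[
J_i(\gamma)<\infty\quad\text{and}\quad J_i(\gamma)\leq J_i(\gamma_i^\circ,\gamma_{-i})\quad\text{for every strategy }\gamma_i^\circ.
\]

\begin{Remark}\label{kalman}
Case (P) contains the usual partially observed model
\[
d\mathsf x=[A\mathsf x+Bu]dt+\Sigma_1d\mathsf w,\qquad dy=[C\mathsf x+Du]dt+\Sigma_2d\mathsf w,\qquad \Sigma_2\Sigma_2'>0,
\]
where $\mathsf x(0)$ is Gaussian with mean $x_0$ and independent of the Brownian motion $\mathsf w$. Let $L$ and $M$ be the gain and the innovation of the Kalman--Bucy filter for $u=0$. Adding $\int_0^te^{A(t-r)}Bu(r)dr$ to that filter gives a process $x$ for which \eqref{sys} holds with $\sigma=(\Sigma_2\Sigma_2')^{1/2}$. The error $\mathsf x(t)-x(t)$ is centered, independent of $M|_{[0,t]}$, and unaffected by the strategies. Replacing $\mathsf x$ by $x$ therefore changes each cost by a constant.
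\end{Remark}

\begin{Remark}
For $C=0$ and $D=0$, case (P) is the information pattern of \cite{YS2025} with additive noise. The control-dependent diffusion allowed in \cite{YS2025} is not covered here, since a deviation could then be read from the quadratic variation of the state.
\end{Remark}

\section{Main results}

We first show that no deviation can be detected with certainty. We then define the recursion, compute the effect of a deviation, and determine all equilibria. For a given profile, let $\{\mathcal Y_t\}$ be the completed filtration of $y$.

\begin{mylem}\label{basic}
For every profile, \eqref{sys} has a unique adapted solution, and the law of $y$ is equivalent to $\mu$. The processes $x$ and $M$ are $\mathcal Y_t$-adapted. Every square-integrable $\mathcal Y_T$-measurable $Z$ has a unique representation $Z=\E Z+\int_0^T\zeta\,dM$ as a square-integrable martingale with $\mathcal Y_t$-predictable integrand, and
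\[
\E\int_0^T|\zeta|^2dt\leq c\,\E|Z|^2,\qquad \E_t[Z]=\E[Z|\mathcal Y_t].
\]
\end{mylem}

\begin{proof}
Suppose that the solution has been constructed on $[0,t]$, and that the law of $y|_{[0,t]}$ is equivalent to the corresponding marginal of $\mu$. The controls on $[t,(t+h)\wedge T]$ are then $\mathcal Y_t$-measurable and almost surely square-integrable. So the linear equation \eqref{sys} has a unique solution on this interval. Eliminating $M$ gives
\begin{equation}\label{observer}
dx=[(A-LC)x+(B-LD)u]dt+L\,dy,\qquad dM=dy-[Cx+Du]dt,
\end{equation}
so $x$ and $M$ are $\mathcal Y_t$-adapted.

Given $\mathcal Y_t$, the value $x(t)$ and the controls on the new interval are deterministic. In case (S), $x(t)=x_0+y(t)$ for every profile, and the Cameron--Martin shift of $w_0$ by $\sigma^{-1}\int_t^\cdot Bu\,dr$ removes the controls. In case (P), $x(t)$ and $u$ contribute to the increments of $y$ a deterministic function with square-integrable derivative. This too is produced by a Cameron--Martin shift of $w_0$, because the Volterra operator $g\mapsto g+C\int_t^\cdot e^{A(\cdot-r)}L(r)g(r)dr$ is invertible on $L^2$. In both cases the conditional law of the increments is equivalent to that under $\mu$. This completes the induction.

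Finally, put $a(x)=\sigma\sigma'+\sum_k\bar A_kxx'\bar A_k'\geq\sigma\sigma'>0$. The process $W=\int a(x)^{-1/2}dM$ is an $\mathcal F_t$-Brownian motion adapted to $\mathcal Y_t$, and $dM=a(x)^{1/2}dW$. Since $a^{1/2}$ is locally Lipschitz with linear growth, the same induction shows that $(x,y)$ is adapted to $W$. Thus $\{\mathcal Y_t\}$ is the filtration of $W$, and It\^o's representation theorem gives the remaining assertions.
\end{proof}

We now construct the {\it response} $\Gamma_s=(X(\cdot,s),U(\cdot,s))$ of the pair $\xi=(x,u)$ to a unit shock to the state at time $s$. Here $X(t,s)$ is $n\times n$, the block $U_i(t,s)$ is $d_i\times n$, and both are zero for $t<s$. Suppose that bounded, jointly Borel responses are given for $s\in[\tau,T]$. For $t\in[\tau,T]$ and vector- or matrix-valued pairs $\xi^1,\xi^2$, put
\begin{gather}
\langle\xi^1,\xi^2\rangle_{i,t}:=\int_t^T\big[(x^1)'\hat Q_ix^2+(u_i^1)'R_iu_i^2\big]dr+x^1(T)'H_ix^2(T),\label{form}\\
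\hat Q_i(t):=Q_i+\sum_k\bar A_k'L(t)'\Pi_i(t)L(t)\bar A_k,\qquad \Pi_i(t):=\langle\Gamma_t,\Gamma_t\rangle_{i,t}.\label{Pi}
\end{gather}
These relations form a linear Volterra equation for $\Pi_i$. By Picard iteration it has a unique bounded solution, which is positive semi-definite. For a pair $\xi=(x,u)$, define
\begin{equation}\label{G}
\begin{cases}
z_i(t):=\langle\Gamma_t,\xi\rangle_{i,t},\\
-\dot p_i=(A-LC)'p_i+\hat Q_ix+C'L'z_i,\qquad p_i(T)=H_ix(T),\\
G_i[\xi](t):=(B_i-L(t)D_i)'p_i(t)+D_i'L(t)'z_i(t).
\end{cases}
\end{equation}
Thus $G_i[\xi](t)$ is a deterministic linear functional of $\xi|_{[t,T]}$. It is applied to random pairs path by path. In case (S) it is simply $B_i'z_i(t)$. For a shock at time $s$, consider the system
\begin{equation}\label{Bs}
\dot x(t)=Ax(t)+Bu(t),\qquad R_iu_i(t)=-\one_{\{t>s+h_i\}}G_i[\xi](t),\qquad t\in[s,T],\quad 1\leq i\leq N.
\end{equation}
It involves only the responses $\Gamma_t$ with $t>s+h$. So it makes sense for all $s\geq\tau_-:=(\tau-h)^+$.

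\begin{mylem}\label{volterra}
For $s\in[\tau_-,T]$ and $\eta\in\R^n$, system \eqref{Bs} has exactly one solution with $u\in L^1$ and $x(T)=\eta$. It is linear in $\eta$, and bounded and Borel in $(t,s)$. The matrix $\Xi(s)$ defined by $\Xi(s)\eta=x(s)$ is Lipschitz continuous on $[\tau_-,T]$.
\end{mylem}

\begin{proof}
Extend $u$ by zero to $[\tau_-,s)$, and insert
\begin{equation}\label{back}
x(t)=e^{A(t-T)}\eta-\int_t^Te^{A(t-r)}Bu(r)dr
\end{equation}
into \eqref{G}. Then \eqref{Bs} becomes $u=\chi_s(g\eta+\mathcal Ku)$, with $(\mathcal Ku)(t)=\int_t^Tk(t,r)u(r)dr$. Here $\chi_s$ multiplies the $i$th block by $\one_{\{t>s+h_i\}}$. The functions $g$ and $k$ are bounded, Borel and independent of $s$, and are set to zero for $t<\tau$. Picard iteration gives a unique solution $u^s$, with $|u^s|\leq c|\eta|$. Moreover,
\[
u^s-u^r=(\chi_s-\chi_r)(g\eta+\mathcal Ku^s)+\chi_r\mathcal K(u^s-u^r),
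\]
so $\|u^s-u^r\|_{L^1}\leq c|s-r||\eta|$ by Gronwall's inequality. Now use \eqref{back}.
\end{proof}

The {\it recursion} starts at $\tau=T$ with $X(T,T)=I$ and $U(T,T)=0$. If $\det\Xi$ has no zero on $[\tau_-,\tau]$, then for $s$ in this interval we let $\Gamma_s$ be the matrix solution of \eqref{Bs} with $X(T,s)=\Xi(s)^{-1}$, that is, with $X(s,s)=I$. These responses are bounded, and we continue with $\tau_-$ in place of $\tau$. After at most $\lceil T/h\rceil$ steps one of two things happens:
\begin{itemize}
\item the responses are defined for all $s\in[0,T]$, and we call the recursion {\it regular};
\item $\det\Xi$ has a largest zero $s^*\in[\tau_-,\tau)$, and we say that the recursion {\it stops at $s^*$}.
\end{itemize}
The recursion does not depend on $x_0$ or $\sigma$. In the regular case, the proof of Lemma \ref{volterra} also gives a unique matrix solution of the {\it mean system}
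\begin{equation}\label{mean}
\dot{\bar X}=A\bar X+B\bar U,\qquad R_i\bar U_i=-G_i[(\bar X,\bar U)]\quad\text{on }[0,T],\qquad \bar X(T)=I.
\end{equation}

The next lemma replaces the maximum principle. It assumes no regularity in the dependence of the strategies on the observations before $\tau$. Identities between controls are understood for almost all $(t,\omega)$.

\begin{mylem}\label{variation}
Suppose that the recursion has defined $\Gamma_s$ for $s\in[\tau,T]$. Let $\gamma$ be a profile with finite costs whose outcome $\xi=(x,u)$ satisfies
\begin{equation}\label{Atau}
\xi(t)=\E_\tau[\xi(t)]+\int_\tau^t\Gamma_s(t)L(s)dM(s),\qquad t\in[\tau,T].
\end{equation}
Then player $i$ cannot gain by changing $\gamma_i$ on $[\tau,T]$ if and only if
\begin{equation}\label{FOC}
R_iu_i(t)+\E_{t-h_i}\big[G_i[\xi](t)\big]=0,\qquad t\in[\tau,T].
\end{equation}
\end{mylem}

\begin{proof}
Finite costs imply that $u$ and $\sup_t|x(t)|$ are square-integrable. Let $\gamma_i^\circ$ agree with $\gamma_i$ for $t<\tau$, and mark by $\circ$ the processes generated by $(\gamma_i^\circ,\gamma_{-i})$. Put $\tilde u(t)=\gamma(t,y^\circ)$ and $v=u_i^\circ-\tilde u_i$. Define $e$ and $\theta$, both zero before $\tau$, by
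\[
\dot e=(A-LC)e+(B_i-LD_i)v,\quad e(\tau)=0,\qquad \theta=Ce+D_iv.
\]
The processes $\tilde x=x^\circ-e$ and $\tilde M=M^\circ+\int_0^\cdot\theta\,dt$ satisfy
\[
d\tilde x=[A\tilde x+B\tilde u]dt+L\,d\tilde M,\qquad dy^\circ=[C\tilde x+D\tilde u]dt+d\tilde M.
\]
By \eqref{observer}, $(\tilde x,\tilde u,\tilde M)$ is the same functional of $y^\circ$ as $(x,u,M)$ is of $y$. It is what the other players believe to be happening.

By Lemma \ref{basic}, \eqref{Atau} is an almost sure identity between functionals of $y$, and its first term depends only on $y|_{[0,\tau]}$. The laws of $y$ and $y^\circ$ are equivalent, and stochastic integrals, being limits in probability, are unchanged by an equivalent change of law. Also $y^\circ=y$ on $[0,\tau]$. Hence \eqref{Atau} holds for $(\tilde x,\tilde u,\tilde M)$ with the same first term. Subtracting, we find that $\delta\xi=(\delta x,\delta u):=\xi^\circ-\xi$ satisfies
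\begin{equation}\label{delta}
\delta\xi(t)=(e(t),v(t))+\int_\tau^t\Gamma_s(t)L(s)\Big[\theta(s)ds+\sum_k\bar A_k\delta x(s)dw_k(s)\Big],
\end{equation}
where $v$ is placed in the $i$th control block.

If either $u_i^\circ$ or $v$ is square-integrable, then so are all these processes. Indeed, suppose this is known up to time $t\geq\tau$. Since $U(r,s)=0$ for $r\leq s+h$, the integral in \eqref{delta} shows that $\tilde u$ is square-integrable up to $t+h$. The same follows for $v$ and $u^\circ$, and then for $\sup|e|$ and $\sup|x^\circ|$.

For such a deviation, $J_i(\gamma_i^\circ,\gamma_{-i})-J_i(\gamma)=V_1+V_2$. Here $V_2\geq0$ is the expression \eqref{cost} evaluated at $\delta\xi$, and
\[
V_1=\E\langle\delta\xi,\xi\rangle_{i,\tau}-\E\int_\tau^T\delta x'(\hat Q_i-Q_i)x\,dt.
\]
By \eqref{Atau}, \eqref{delta}, Fubini's theorem and It\^o's isometry,
\[
\E\langle\delta\xi,\xi\rangle_{i,\tau}=\E\langle(e,v),\xi\rangle_{i,\tau}+\E\int_\tau^T\theta'L'z_i\,dt+\E\int_\tau^T\sum_k\delta x'\bar A_k'L'\Pi_iL\bar A_kx\,dt.
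\]
The last term cancels in $V_1$ by \eqref{Pi}. Next, \eqref{G} gives, path by path,
\[
\frac{d}{dt}(e'p_i)=v'(B_i-LD_i)'p_i-e'\hat Q_ix-e'C'L'z_i.
\]
Integrating this identity, we obtain
\begin{equation}\label{V1}
V_1=\E\int_\tau^Tv(t)'\big[R_iu_i(t)+G_i[\xi](t)\big]dt.
\end{equation}

Suppose that \eqref{FOC} holds. A deviation with finite cost has square-integrable $u_i^\circ$, and $v$ is $\mathcal F_{t-h_i}$-adapted. So $V_1=0$, and the deviation does not gain.

Conversely, take $\gamma_i^\circ(t,y)=\gamma_i(t,y)+\varepsilon\varphi(y)\one_{[t_1,t_2]}(t)$, where $\tau\leq t_1<t_2\leq T$ and $\varphi$ is a bounded Borel function of $y|_{[0,(t_1-h_i)^+]}$. Then $y^\circ=y$ on $[0,t_1]$, so $v=\varepsilon\varphi(y)\one_{[t_1,t_2]}$. By Gronwall's inequality, the linear equation \eqref{delta} has only one square-integrable solution. Hence $\delta\xi$ is proportional to $\varepsilon$, and $V_2=O(\varepsilon^2)$. If no deviation gains, \eqref{V1} must vanish for all these $v$. They span a dense subspace of the square-integrable $\mathcal Y_{t-h_i}$-adapted processes on $[\tau,T]$. With the last assertion of Lemma \ref{basic}, this gives \eqref{FOC}.
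\end{proof}

We can now state the main result.

\begin{mythm}\label{main}
Assume (S) or (P), and let all delays be positive.

{\rm(i)} If the recursion is regular, the Nash equilibria correspond one-to-one to the solutions $\eta\in\R^n$ of $\bar X(0)\eta=x_0$. The equilibrium corresponding to $\eta$ is
\begin{equation}\label{eq}
u_i(t)=\bar U_i(t)\eta+\int_0^{(t-h_i)^+}U_i(t,s)L(s)dM(s),\qquad 1\leq i\leq N,
\end{equation}
where $M$ is computed from $y$ by \eqref{observer}. These strategies are affine in $y$. With $\bar\xi=(\bar X\eta,\bar U\eta)$, the costs are
\begin{equation}\label{value}
J_i=\frac12\langle\bar\xi,\bar\xi\rangle_{i,0}+\frac12\int_0^T\operatorname{tr}(\sigma'L'\Pi_iL\sigma)dt.
\end{equation}

{\rm(ii)} If the recursion stops at $s^*$ and $\Ran L(s^*)\not\subseteq\Ran\Xi(s^*)$, then there is no Nash equilibrium, for any $x_0$.
\end{mythm}

\begin{proof}
We proceed in four steps. In the first three, $\gamma$ is an arbitrary Nash equilibrium with outcome $\xi$.

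{\it Step 1: the induction.} By Lemma \ref{basic},
\[
\xi(t)=\E\xi(t)+\int_0^t\zeta_s(t)dM(s),\qquad \zeta_s=(\zeta^x_s,\zeta^u_s).
\]
Applying the representation to $u$ as an $L^2(0,T)$-valued random variable, we may take $\zeta^u$ jointly measurable and square-integrable in $(t,s,\omega)$. The information constraint says that the $i$th block of $\zeta_s^u(t)$ vanishes for $t\leq s+h_i$. By variation of constants and the stochastic Fubini theorem, we may take
\begin{equation}\label{zetax}
\zeta^x_s(t)=e^{A(t-s)}L(s)+\int_s^te^{A(t-r)}B\zeta_s^u(r)dr,\qquad t\geq s.
\end{equation}

Suppose that the recursion has reached $\tau>0$ and that \eqref{Atau} holds. This is trivially so for $\tau=T$. Lemma \ref{variation} gives \eqref{FOC} for every player. Since $G_i[\,\cdot\,](t)$ is deterministic, linear and bounded, the integrand of $\E_{t-h_i}[G_i[\xi](t)]$ at time $s$ is $\one_{\{t>s+h_i\}}G_i[\zeta_s](t)$. For $s\in[\tau_-,\tau]$, the inequality $t>s+h_i$ implies $t>\tau$, so \eqref{FOC} is available at every such $t$. Comparing integrands, we see that for almost all $(s,\omega)$ with $s\in[\tau_-,\tau]$, each column of $\zeta_s$ solves the deterministic system \eqref{Bs}. By \eqref{zetax} and Lemma \ref{volterra},
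\begin{equation}\label{key}
\Xi(s)\,\zeta_s^x(T)=L(s)\qquad\text{for almost all }(s,\omega),\ s\in[\tau_-,\tau].
\end{equation}
If $\det\Xi$ has no zero on $[\tau_-,\tau]$, then \eqref{key} and the uniqueness in Lemma \ref{volterra} give $\zeta_s=\Gamma_sL(s)$ there. Hence \eqref{Atau} holds with $\tau_-$ in place of $\tau$.

{\it Step 2: proof of (ii).} Step 1 carries us to the interval $[\tau_-,\tau)$ that contains $s^*$, and \eqref{key} holds on it. Choose $\ell\in\R^n$ with $\ell'\Xi(s^*)=0$ and $\ell'L(s^*)\neq0$. As $\Xi$ is Lipschitz,
\[
|\ell'L(s)|=\big|\ell'[\Xi(s)-\Xi(s^*)]\zeta_s^x(T)\big|\leq c\,|s-s^*|\,|\zeta^x_s(T)|.
\]
By right-continuity, the left side stays away from zero on a right neighborhood of $s^*$. Hence $\E\int_0^T|\zeta_s^x(T)|^2ds=\infty$. By Lemma \ref{basic}, this contradicts $\E|x(T)|^2<\infty$.

{\it Step 3: necessity in (i).} Now Step 1 gives \eqref{Atau} with $\tau=0$, so \eqref{FOC} holds on $[0,T]$. Taking expectations, we see that $\E\xi$ solves the equations in \eqref{mean} with terminal value $\eta=\E x(T)$. Thus $\E\xi=(\bar X\eta,\bar U\eta)$ and $\bar X(0)\eta=x_0$, and \eqref{eq} follows. On successive intervals of length $h$, \eqref{eq} determines $u$ from the earlier values of $M$, and \eqref{observer} then determines $x$ and $M$. All these operations are affine in $y$. Since the law of $y$ is equivalent to $\mu$, the vector $\eta$ determines $\gamma$ up to a $dt\otimes\mu$-null set.

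{\it Step 4: sufficiency in (i).} Let $\bar X(0)\eta=x_0$. Under $\mu$, the construction just described gives square-integrable functionals $u_i(t)$ of $y|_{[0,(t-h_i)^+]}$. Their Borel versions form a profile $\gamma$. By equivalence of laws its outcome satisfies \eqref{eq}, and by induction over intervals of length $h$ this outcome is square-integrable. Variation of constants gives
\[
\xi(t)=\bar\xi(t)+\int_0^t\Gamma_s(t)L(s)dM(s).
\]
So \eqref{Atau} holds with $\tau=0$, and $\E x(T)=\eta$. The left side of \eqref{FOC} equals
\[
R_i\bar U_i(t)\eta+G_i[\bar\xi](t)+\int_0^{(t-h_i)^+}\big\{R_iU_i(t,s)+G_i[\Gamma_s](t)\big\}L(s)dM(s),
\]
which is zero by \eqref{mean} and \eqref{Bs}. By Lemma \ref{variation}, $\gamma$ is a Nash equilibrium. Finally, It\^o's isometry gives
\[
\E\langle\xi,\xi\rangle_{i,0}=\langle\bar\xi,\bar\xi\rangle_{i,0}+\int_0^T\operatorname{tr}(\sigma'L'\Pi_iL\sigma)dt+\E\int_0^Tx'(\hat Q_i-Q_i)x\,dt,
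\]
and this is \eqref{value}.
\end{proof}

\begin{mycor}\label{cor}
Let all delays be positive. Assume (S), or assume (P) with $\operatorname{rank}L(t)=n$ for all $t$. Then:

{\rm(a)} every Nash equilibrium is affine;

{\rm(b)} an equilibrium exists if and only if the recursion is regular and $x_0\in\Ran\bar X(0)$;

{\rm(c)} there is exactly one equilibrium if and only if the recursion is regular and $\det\bar X(0)\neq0$.

\noindent In case (P) with an arbitrary gain $L$, let $I_k=[T-(k+1)h,T-kh)\cap[0,T]$ for $0\leq k<\lceil T/h\rceil$. Then {\rm(a)--(c)} hold for the gain $L+\sum_k\Lambda_k\one_{I_k}$, for Lebesgue-almost all matrices $(\Lambda_k)$.
\end{mycor}

\begin{proof}
If $L(s^*)$ has rank $n$, its range is not contained in that of the singular matrix $\Xi(s^*)$. So the two cases of Theorem \ref{main} are exhaustive, and (a)--(c) follow.

For the last assertion, note that $\Xi|_{I_k}$ depends only on $\Lambda_0,\dots,\Lambda_{k-1}$. The dependence is continuous on the open set where the recursion reaches $I_k$. Hence the set of parameters for which $s^*\in I_k$ and the range condition in (ii) fails is Borel. Fixing $\Lambda_0,\dots,\Lambda_{k-1}$ fixes $s^*$ and $\Xi(s^*)$, and the range condition then fails only for $\Lambda_k$ in a proper affine subspace. Fubini's theorem completes the proof.
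\end{proof}

\begin{Remark}
The equilibrium has a state-estimate feedback form. On $[t,T]$, the pair $\E_{t-\bar h}[\xi]$ solves the equations in \eqref{mean}, so it equals $(\bar X,\bar U)\E_{t-\bar h}[x(T)]$. Wherever $\bar X(t)$ is invertible, \eqref{eq} therefore reads
\[
u_i(t)=\bar U_i(t)\bar X(t)^{-1}\E_{t-\bar h}[x(t)]+\int_{(t-\bar h)^+}^{(t-h_i)^+}U_i(t,s)L(s)dM(s).
\]
As in \cite{YS2025}, the slowest player uses one state estimate and the faster players add a correction. The gains now also account for the reactions of the opponents, through $z_i$ in \eqref{G}.
\end{Remark}

We next verify the criterion in two situations.

\begin{mythm}\label{scalar}
Let $n=1$. Assume (S), or assume (P) with $D=0$ and $L(t)C\geq0$ for all $t$. Then, for every number of players, every horizon, all positive delays and every $x_0$, there is exactly one Nash equilibrium.
\end{mythm}

The sign condition holds in Remark \ref{kalman} when $\Sigma_1\Sigma_2'=0$, since $LC$ is then the error variance times $C'(\Sigma_2\Sigma_2')^{-1}C$.

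\begin{proof}
We have $G_i=B_i'z_i$ in case (S) and $G_i=B_i'p_i$ in case (P). Call a pair positive if $x>0$ and $u_i=-R_i^{-1}B_i'\alpha_i$ for scalar functions $\alpha_i\geq0$. The form \eqref{form} is nonnegative on two positive pairs. Suppose that $\Gamma_t$ is positive on $[t,T]$ for every $t\geq\tau$. By \eqref{G}, a positive $\xi$ then has $z_i\geq0$, and in case (P) also $p_i\geq0$.

Start the Picard iteration of Lemma \ref{volterra} from $u=0$, with $\eta=1$. Every iterate is positive and has $Bu\leq0$, so $x(t)\geq e^{A(t-T)}$ by \eqref{back}. In the limit, $\Xi(s)\geq e^{A(s-T)}>0$ and $\Gamma_s$ is positive for $s\geq\tau_-$. Thus the recursion is regular. The same argument gives $\bar X(0)>0$, and Theorem \ref{main}(i) applies.
\end{proof}

In case (S) without delays, the feedback Nash equilibrium $u_i^0=K_ix^0$ is given by the classical equations (see \cite{BO1999,SY2019})
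\begin{equation}\label{Ric}
\begin{cases}
-\dot P_i=P_iA_K+A_K'P_i+\sum_k\bar A_k'P_i\bar A_k+Q_i+K_i'R_iK_i,\qquad P_i(T)=H_i,\\
K_i=-R_i^{-1}B_i'P_i,\qquad A_K=A+\sum_jB_jK_j.
\end{cases}
\end{equation}
Denote its state by $x^0$ and its costs by $J_i^0$.

\begin{mythm}\label{limit}
Assume (S), and suppose that \eqref{Ric} has a solution on $[0,T]$. There are $h_0,c>0$ such that, for all delays in $(0,h_0]$ and every $x_0$, the game has exactly one Nash equilibrium, and
\[
\sup_t\E|x(t)-x^0(t)|^2+\E\int_0^T|u-u^0|^2dt+\sum_i|J_i-J_i^0|\leq c\,\bar h\,(1+|x_0|^2).
\]
\end{mythm}

\begin{proof}
Let $\Phi$ be the transition matrix of $A_K$, and put $X^0(t,s)=\Phi(t,s)$ and $U_i^0(t,s)=K_i(t)\Phi(t,s)$. In integrated form, \eqref{Ric} says that $P_i$ solves \eqref{Pi} for these responses. Consequently $(\Phi(\cdot,T),K\Phi(\cdot,T))$ solves \eqref{mean}, with $G_i$ built from $(X^0,U^0)$. Write $|U|=\sum_i|U_i|$, and put
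\[
\kappa=1+\sup_{s\leq t}(|X^0|+|U^0|),\qquad \rho(s)=\sup_{t\geq s}|X-X^0|(t,s)+\int_s^T|U-U^0|(t,s)dt.
\]

Suppose that the recursion has reached $\tau$, with $|X|+|U|\leq\kappa$ so far. The constants below do not depend on $\tau$ or on the delays. By \eqref{Pi} and Gronwall's inequality,
\begin{equation}\label{Piest}
|\Pi_i(t)|\leq c,\qquad|\Pi_i(t)-P_i(t)|\leq c\Big(\rho(t)+\int_t^T\rho\,dr\Big),\qquad t\geq\tau.
\end{equation}
Fix $s\geq\tau_-$. Let $(\mathcal X,\mathcal U)$ be the matrix solution of \eqref{Bs} with $\mathcal X(T)=I$, and put $\Delta_i=|\mathcal U_i-K_i\Phi(\cdot,T)|$ and $\Delta=\sum_i\Delta_i$. By \eqref{back}, $|\mathcal X(t)-\Phi(t,T)|\leq c\int_t^T\Delta\,dr$. For $t\leq s+h_i$ we have $\Delta_i(t)\leq c$. For $t>s+h_i$, subtracting the two equations for the controls and using \eqref{Piest} gives
\begin{equation}\label{Dest}
\Delta_i(t)\leq c\Big(\int_t^T\Delta\,dr+\rho(t)+\int_t^T\rho\,dr\Big).
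\end{equation}
Gronwall's inequality now yields
\[
\int_s^T\Delta\,dt\leq c\,\varepsilon(s),\qquad\text{where }\varepsilon(s):=\bar h+\int_{(s+h)\wedge T}^T\rho\,dt.
\]
In particular, $|\Xi(s)-\Phi(s,T)|\leq c\,\varepsilon(s)$. Recall that $\Gamma_s=(\mathcal X,\mathcal U)\Xi(s)^{-1}$. Hence there are $c_0,c_1>0$ such that, if $\varepsilon(s)\leq c_0$, then $\Xi(s)$ is invertible and
\begin{equation}\label{boot}
\rho(s)\leq c_1\varepsilon(s),\qquad |U_i-U_i^0|(t,s)\leq c_1[\varepsilon(s)+\rho(t)]\quad\text{for }t>s+h_i.
\end{equation}

Add to the induction hypothesis the bound $\rho(t)\leq c_1\bar he^{c_1(T-t)}$ for $t\geq\tau$. It gives $\varepsilon(s)\leq\bar he^{c_1(T-s)}$, which is at most $c_0$ if $h_0$ is small. Then \eqref{boot} extends the bound on $\rho$ to $[\tau_-,T]$. Since $U_i(t,s)=0$ for $t\leq s+h_i$, it also extends the bound $|X|+|U|\leq\kappa$, again for $h_0$ small independently of $\tau$. Thus the recursion is regular and $\rho\leq c\bar h$.

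Estimate \eqref{Dest} holds for the mean system at every $t$. So $(\bar X,\bar U)$ is uniformly within $c\bar h$ of $(\Phi(\cdot,T),K\Phi(\cdot,T))$, and $\bar X(0)$ is invertible for small $h_0$. Theorem \ref{main}(i) gives existence and uniqueness.

Finally, $(x^0,u^0)$ has the same representation as $\xi$, with responses $(X^0,U^0)$ and with the martingale $M^0$ obtained from \eqref{sys} at $x^0$. The means differ by at most $c\bar h|x_0|$. Also $|X-X^0|\leq c\bar h$, $\int_s^T|U-U^0|^2dt\leq c\bar h$, and $d(M-M^0)=\sum_k\bar A_k(x-x^0)dw_k$. It\^o's isometry and Gronwall's inequality give the bounds on $x$ and $u$. The bound on the costs follows from \eqref{value}, \eqref{Piest} and $2J_i^0=x_0'P_i(0)x_0+\int_0^T\operatorname{tr}(\sigma'P_i\sigma)dt$.
\end{proof}

The next two examples show that case (ii) of Theorem \ref{main} occurs, and that its range condition cannot be dropped. In both, $n=2$, $A=0$, $\bar A_k=0$, $Q_i=0$, $\sigma=I$, $R_1=R_2=1$, and
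\[
B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},\quad H_1=\begin{bmatrix}1&2\\2&4\end{bmatrix},\quad H_2=\begin{bmatrix}4&2\\2&1\end{bmatrix}.
\]

\begin{Example}
Take case (S), with $N=2$, $h_1=3$, $h_2=2$ and $T\geq4$. For $t\geq T-2$ we have $\Gamma_t=(I,0)$, so $G_i[\xi](t)=B_i'H_ix(T)$. For $s\geq T-4$, with $\lambda_i=(T-s-h_i)^+$, it follows that
\[
\Xi(s)=I+\sum_i\lambda_iB_iB_i'H_i,\qquad\det\Xi(s)=1+\lambda_1+\lambda_2-3\lambda_1\lambda_2.
\]
The determinant is $1$ at $s=T$ and $-2$ at $s=T-4$. So this game has no Nash equilibrium for any $x_0$.
\end{Example}

\begin{Example}\label{sunspot}
Take case (P), with $L=0$, $C=0$, $D=0$, $x_0=0$, $h_1=h_2=1$ and $T>2$. Add a third player with $B_3=R_3=H_3=I$ and $h_3=2$. Let $\eta=(1,-1)'$, let $\varphi$ be any bounded centered functional of $y|_{[0,T-2]}$, and put $u_i(t)=-B_i'H_i\eta\,\E_{t-h_i}[\varphi]$. Then
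\[
x(T)=\eta\int_0^T\big(\E_{t-1}[\varphi]-\E_{t-2}[\varphi]\big)dt=\eta\varphi,
\]
so $u_i(t)+B_i'H_i\E_{t-h_i}[x(T)]=0$. The controls do not affect $y$, so this is the optimality condition of a convex problem for each player. Every such $\varphi$ therefore gives a Nash equilibrium, which is not affine unless $\varphi=0$.
\end{Example}

We end by showing that nondegenerate noise alone does not force equilibria to be affine. The construction defeats backward induction by infinitely many ever shorter rounds, a device familiar from repeated games (compare Bernheim and Dasgupta \cite{BD1995}).

\begin{myprop}\label{zero}
Let $w^1,w^2,w^3$ be the components of $w_0$, and consider the two-player game with state observation
\begin{gather*}
dx_1=u_1dt+dw^1,\qquad dx_2=u_2dt+dw^2,\qquad dx_3=dw^3,\qquad x(0)=0,\\
J_i=\frac12\E\Big[\int_0^Tu_i^2dt+x_{3-i}(T)^2\Big],\qquad i=1,2.
\end{gather*}
For all positive delays, its only Nash equilibrium is $u=0$. For $h_1=h_2=0$, it has infinitely many non-affine Nash equilibria with finite costs, even if a deviating player may use any square-integrable $\mathcal F_t$-adapted control.
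\end{myprop}

\begin{proof}
Here $B_i'H_i=0$. For positive delays the recursion therefore gives $\Gamma_s=(I,0)$ and $(\bar X,\bar U)=(I,0)$, and Theorem \ref{main}(i) applies. Now let the delays be zero.

{\it Step 1: one round.} We use the logarithmic transformation (see \cite{FS2006}). Let $f\geq0$ be smooth, even and compactly supported. Let $W$ be a scalar Brownian motion, let $\tau>0$, and put $V(r,z)=-\log\E e^{-f(z+W(\tau-r))}$. Then $V_r+\frac12V_{zz}=\frac12V_z^2$, and $V_z$ is bounded and Lipschitz. If $dZ=u\,dr+dW$ and $Z(0)=0$, It\^o's formula gives
\begin{equation}\label{round}
\E\Big[\frac12\int_0^\tau u^2dr+f(Z(\tau))\Big]\geq a:=V(0,0),
\end{equation}
with equality for the feedback $u=-V_z(r,Z)$. Under this feedback, Girsanov's theorem shows that $Z(\tau)$ has the symmetric law $\nu$ proportional to $e^{-f}\mathcal N(0,\tau)$. Put
\[
\beta=\frac12\Big(\int z^2d\nu-\tau\Big),\qquad\phi=\int f\,d\nu.
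\]

We can make $\beta$ arbitrarily large while keeping $\phi\leq1$ and $0\leq a\leq2\beta/\tau$. Indeed, take $f=\lambda\psi$, with $\psi>0$ exactly on $(-q,q)$. As $\lambda\to\infty$, we have $\phi\to0$, $\lim\beta\geq(q^2-\tau)/2$, and $a\to-\log\mathbf P(|W(\tau)|\geq q)$. The last quantity is asymptotic to $q^2/(2\tau)$. So it suffices to take first $q$ and then $\lambda$ large.

{\it Step 2: the strategies.} For $k\geq0$, let $t_k=T(1-2^{-k})$ and $\tau_k=(t_{k+1}-t_k)/2$. Put $f_{-1}=0$. Choose $f_k$ successively as in Step 1, with $\tau=\tau_k$, so that
\[
\beta_k\geq\max\{2\max f_{k-1},\,2/\tau_{k+1}\}.
\]
The continuous map $b\mapsto\beta_k+\phi_ka_{k+1}/b$ sends $[\beta_{k+1},2\beta_{k+1}]$ into $[\beta_k,2\beta_k]$. A diagonal argument gives numbers $b_k\in[\beta_k,2\beta_k]$ with
\begin{equation}\label{bk}
b_k=\beta_k+\phi_ka_{k+1}/b_{k+1},\qquad k\geq0.
\end{equation}

Round $k$ is the interval $[t_k,t_{k+1})$. Its {\it mover} is player 1 for even $k$ and player 2 for odd $k$. Round $0$ is {\it live}. During the first half of a live round $k$, the mover applies the feedback of Step 1 for $f_k$ to the increment of its own coordinate since $t_k$. All other controls are zero. Let $Z_k$ be that increment at the end of the first half. Round $k+1$ is then live with conditional probability $f_k(Z_k)/b_{k+1}\leq1/2$. This lottery is decided by the increment of $x_3$ over the second half of round $k$. After a round that is not live, no round is live. Whatever a deviating player does, only finitely many rounds are live almost surely, and the state equation has a unique strong solution on $[0,T]$.

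{\it Step 3: verification.} Let player $i$ use any square-integrable adapted control, while $j=3-i$ follows the prescription. Let $\pi_k$ be the probability that round $k$ is live, and let $S$ be the set of rounds whose mover is $j$. The sequence $x_j(t_k)$ is a martingale that converges almost surely to $x_j(T)$, and
\[
\E x_j(t_K)^2=t_K+2\sum_{k\in S,\,k<K}\pi_k\beta_k.
\]
Given $\mathcal F_{t_k+\tau_k}$, a live round $k$ is the last one with probability at least $1/2$. In that event the later increments of $x_j$ are those of $w^j$, which are independent of the lottery. Hence
\[
\E x_j(T)^2\geq\frac12\sum_{k\in S}\E\big[x_j(t_k+\tau_k)^2;\ k\text{ live}\big]\geq\sum_{k\in S}\pi_k\beta_k.
\]
If this series diverges, then $J_i=\infty$. If it converges, the martingale is bounded in $L^2$. In both cases,
\[
J_i=\frac T2+\sum_k\ell_k,\qquad \ell_k:=\frac12\E\int_{t_k}^{t_{k+1}}u_i^2dt+\pi_k\beta_k\one_{\{k\in S\}}.
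\]

Put $v_k=b_k$ for $k\in S$ and $v_k=a_k$ otherwise. Then
\[
\ell_k\geq\pi_kv_k-\pi_{k+1}v_{k+1},
\]
with equality if player $i$ follows the prescription. For $k\notin S$, this is \eqref{round}, applied conditionally on $\mathcal F_{t_k}$. For $k\in S$, it follows from \eqref{bk} and $\pi_{k+1}=\pi_k\phi_k/b_{k+1}$.

If $J_i<\infty$, then $\pi_kv_k\leq2\pi_k\beta_k\to0$ along $S$, and summation gives $J_i\geq T/2+v_0$. Under the prescription all partial sums of $\sum_k\ell_k$ are at most $v_0$, so $J_i=T/2+v_0$. The profile is therefore a Nash equilibrium with finite costs. It is not affine, since in round $0$ the control of player 1 is a bounded nonconstant function of $x_1(t)$. Finally, $J_2\geq T/2+\beta_0$ and $\beta_0$ can be arbitrarily large, so there are infinitely many such equilibria.
\end{proof}

\section{Concluding remarks}

We have determined all pure, finite-cost Nash equilibria of the finite-horizon LQ game in which the state is observed with different positive delays and the noise is nondegenerate and control-independent. They are affine, and a recursion of linear equations decides whether they exist. For Gaussian games with a common noisy output, the only case left undecided is that in which the recursion stops at a time $s^*$ with $\Ran L(s^*)\subseteq\Ran\Xi(s^*)$. This case is exceptional by Corollary \ref{cor}, and Example \ref{sunspot} shows that non-affine equilibria can occur in it.

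The argument does not cover privately randomized strategies, outputs that differ between players, control-dependent diffusion, or games in which only some of the delays are positive. It would be interesting to know which of these admit a similar description of all equilibria.

\end{document}
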